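# Linear Q-Learning Can Diverge with a Target Network: The Critical Lag and Its Devil's Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear $Q$-learning stays bounded under a suitable $\epsilon$-softmax behavior policy (Meyn, 2024; Liu et al., 2025), so it does not need a target network. This paper asks whether adding one is harmless, and shows that it is not. For a Polyak-averaged target network and every discount factor $\gamma$, we identify the critical lag $h_*(\gamma)$. Below it, the known $L^2$ convergence rates to a bounded set survive in every ergodic MDP. Above it, the iterates diverge in some MDP with two features and zero rewards, however small $\epsilon$ is. The critical lag is asymptotic to $\sqrt{2(1-\gamma)}$ as $\gamma\to1$ and is elementary for $\gamma\le 3/5$. For $\gamma\ge0.9$, the maximum in the update turns the search for the worst MDP into a lattice gas problem, which we solve exactly. On this range $h_*$ is continuously differentiable, but it fails to be analytic on a nowhere dense set of discount factors of positive measure.

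## 1. Introduction

$Q$-learning (Watkins & Dayan, 1992) with linear function approximation was long regarded as unsafe (Baird, 1995). Many of its analyses therefore change the algorithm. A popular change is the target network (Mnih et al., 2015; Lillicrap et al., 2016), a lagging copy of the weights that is used for bootstrapping.

Meyn (2024) showed that boundedness needs no such change when the behavior policy is nearly greedy. Liu et al. (2025) added an $L^2$ convergence rate to a bounded set. They count the target network among the modifications that their analysis avoids. In their experiments the weights stay bounded both with and without one. This raises a converse question. *Does their theorem remain true when the target network is put back?*

The answer depends on the lag $h$, the ratio of the learning rate to the averaging rate of the target. We determine **the exact lag at which a target network destroys the stability of linear $Q$-learning**. Table 1 places this result among earlier ones.

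| | Target network | Other modification | Behavior policy | Conclusion |
|---|---|---|---|---|
| Zhang et al. (2021) | ✓ | projection, ridge | $\epsilon$-softmax | sufficient condition |
| Chen et al. (2023) | ✓ | truncation | fixed | finite sample bound |
| Lee (2026) | ✓ | none | fixed | spectral certificate |
| Meyn (2024) | | none | $\epsilon$-softmax | almost sure boundedness |
| Liu et al. (2025) | | none | $\epsilon$-softmax | $L^2$ rate |
| Theorems 1–4 | ✓ | none | $\epsilon$-softmax or $\epsilon$-greedy | $L^2$ rate below $h_*$, divergence above |

*Table 1. Analyses of linear $Q$-learning with and without a target network.*

The threshold has an unexpected form. The target network may maximize over an action that the agent does not take, and so its error can keep one sign while the visited features change sign. The worst environment arranges these sign changes as evenly as possible. Their optimal frequency locks onto rational numbers, which gives **a devil's staircase in the discount factor**. In particular, no piecewise analytic formula describes the critical lag near $\gamma=1$.

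## 2. Background

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\{y\}$ for the fractional part of $y$, and $\partial^\pm$ for one-sided derivatives. For a periodic sequence $f$, $\langle f\rangle$ is its mean over a period. Products of sequences are pointwise.

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, rewards $R_{t+1}=r(S_t,A_t)$, and discount factor $\gamma\in(0,1)$. The features are $x(s,a)\in\mathbb R^d$, and $x_t\doteq x(S_t,A_t)$. The history up to and including $S_t$ is $\mathcal F_t$.

**Behavior Policy.** We use the policy of Meyn (2024) and Liu et al. (2025),
$$
\mu_w(a|s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{\exp(\kappa_w x(s,a)^\top w)}{\sum_b\exp(\kappa_w x(s,b)^\top w)},\qquad \kappa_w=\frac{\kappa_0}{\max(1,\|w\|)},
$$
with $\epsilon>0$. We also allow $\kappa_0=\infty$, meaning $\epsilon$-greedy with arbitrary tie-breaking.

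**Linear $Q$-Learning with a Target Network.** Given a lag $h>0$ and $\bar w_0=w_0$, the algorithm samples $A_t\sim\mu_{w_t}(\cdot|S_t)$ and updates
$$
\begin{aligned}
\delta_t&=R_{t+1}+\gamma\max_a x(S_{t+1},a)^\top\bar w_t-x_t^\top w_t,\\
w_{t+1}&=w_t+\alpha_t\delta_tx_t,\qquad
\bar w_{t+1}=\bar w_t+\frac{\alpha_t}{h}(w_t-\bar w_t).
\end{aligned}\tag{1}
$$

## 3. Main Results

**Assumption 3.1.** The uniformly random policy induces an irreducible and aperiodic chain on $\mathcal S$. The features span $\mathbb R^d$ and satisfy $\|x(s,a)\|\le1$.

The last condition is a normalization. For features bounded by $C_x$, replace $h$ by $hC_x^2$ in what follows.

**Assumption LR.** We have $\alpha_t=\alpha/(t+t_0)^{\epsilon_\alpha}$ with $\alpha>0$ and $\epsilon_\alpha\in(0.5,1]$. We write $\tau_t\doteq\sum_{j<t}\alpha_j$.

A *pattern* is a periodic real sequence $(q_j,\sigma_j,\eta_j)_{j\in\mathbb Z}$ with $|\sigma_j|\le1$ and $-\sigma_j\le\eta_j\le1$. Its TD error is
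$$
u_j\doteq\gamma(q_{j+1}+\eta_{j+1})-q_j .
$$
To interpret this, freeze $w$ and $\bar w$, and measure values in units of $\|w-\bar w\|$. Then $q_j$ is the online value of the greedy action at time $j$, and $q_j-\sigma_j$ is its target value. The largest target value in that state is $q_j+\eta_j$. Define
$$
\Phi(\lambda)\doteq\sup_{\text{patterns}}\langle u(q+\lambda\sigma)\rangle,\qquad h_*(\gamma)\doteq\sup_{\lambda>0}\frac{\lambda}{\Phi(\lambda)}.\tag{2}
$$

**Theorem 1 ($L^2$ Convergence Rate below the Critical Lag).** *Let $h<h_*(\gamma)$. There is $\bar\epsilon>0$, depending only on $\gamma$ and $h$, with the following property. Let Assumptions 3.1 and LR hold and let $\epsilon\le\bar\epsilon$. Then for all sufficiently large $\kappa_0$ and $t_0$, there are $C_1,C_2,C_3>0$ such that (1) satisfies, for all $t$ and $w_0$,*
$$
\mathbb E\big[\|w_t\|^2+\|\bar w_t\|^2\big]\le C_1e^{-C_2\tau_t}\|w_0\|^2+C_3 .
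$$

The proof is in Section 5.1. The rate is polynomial for $\epsilon_\alpha=1$ and stretched exponential otherwise, as in Liu et al. (2025).

**Theorem 2 (Divergence above the Critical Lag).** *Let $h>h_*(\gamma)$ and let Assumption LR hold. There are an MDP satisfying Assumption 3.1, with $d=2$ and $r\equiv0$, and constants $\bar\epsilon,\bar\kappa,b>0$ with the following property. For all $\epsilon\le\bar\epsilon$, $\kappa_0\ge\bar\kappa$ and $\|w_0\|\ge1$,*
$$
\lim_{t_0\to\infty}\Pr\Big(\|w_t\|\ge\tfrac12\|w_0\|e^{b\tau_t}\text{ for all }t\Big)=1 .
$$
*In particular, $\mathbb E\|w_t\|^2\to\infty$ when $t_0$ is sufficiently large.*

The proof is in Section 5.2. On the same MDP, the algorithm without a target network is bounded in $L^2$ for small $\epsilon$ and large $\kappa_0,t_0$, by Theorem 1 of Liu et al. (2025).

We next evaluate $h_*$. Let $k\doteq\sqrt{1-\gamma^2}$ and $\rho\doteq(1-k)/\gamma\in(0,1)$. For $\beta\in[0,1]$, define
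$$
\begin{aligned}
c_\gamma(\beta)&\doteq2-(1+\gamma)(1-2\beta)^2-4k(1-\rho)^2\sum_{N\ge1}\rho^{N-1}\{N\beta\}\big(1-\{N\beta\}\big),\\
\Psi_\gamma(\beta)&\doteq1-2\beta+\sqrt{c_\gamma(\beta)/(1-\gamma)} .
\end{aligned}
$$
We show below that $\Psi_\gamma$ is well defined and has a unique maximizer $\beta_*(\gamma)$.

**Theorem 3 (Value of the Critical Lag).**

*(1) For every $\gamma$,*
$$
\frac k\gamma\le h_*(\gamma)\le\frac{2}{1+\max(k,\gamma)}\cdot\frac k\gamma .
$$
*(2) For $\gamma\le3/5$,*
$$
h_*(\gamma)=\frac{2k}{\gamma(1+k)} .
$$
*(3) For $\gamma\ge0.9$,*
$$
h_*(\gamma)=\frac{2}{\gamma\,\max_{\beta}\Psi_\gamma(\beta)} .
$$

The proof is in Section 5.3. For example, $0.1424<h_*(0.99)<0.1433$. At this discount factor, a guarantee for all MDPs needs an averaging rate of about $7\alpha_t$.

**Theorem 4 (Devil's Staircase).** *Let $\mathcal C$ be the set of $\gamma\in(0.9,1)$ that have no neighborhood on which $\beta_*$ is constant.*

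*(1) The set $\mathcal C$ is closed in $(0.9,1)$, is nowhere dense, and has no isolated points. It has positive Lebesgue measure in every interval $(\gamma_0,1)$.*

*(2) On each component of $(0.9,1)\setminus\mathcal C$, $\beta_*$ is a rational constant and $h_*$ is an algebraic function.*

*(3) On $(0.9,1)$, $h_*$ is continuously differentiable. It is real analytic at $\gamma$ if and only if $\gamma\notin\mathcal C$.*

The proof is in Section 5.4.

## 4. Related Works

Target networks are usually analyzed as stabilizers. Zhang et al. (2021) combine one with projections and ridge regularization, and Chen et al. (2023) combine one with truncation. Lee (2026) gives joint spectral radius certificates for hard and soft updates under a fixed sampling distribution. The preprint arXiv:2612.23064 studies target lag through linear critic–target dynamics. Theorem 1 needs no further modification of the algorithm, and its behavior policy follows the weights.

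Frozen targets are also known to fail under a fixed sampling distribution. Chen et al. (2023) show that a target network alone does not prevent divergence. Wu et al. (2025) and Lee & Lim (2026) show that an incremental method can converge where its fitted counterpart diverges. Theorem 2 concerns instead the nearly greedy regime, in which the unmodified algorithm is stable on every ergodic MDP.

The closest works are Meyn (2024) and Liu et al. (2025). We use their policy and their insight that nearly greedy sampling makes $\|w\|^2$ a Lyapunov function. Mehta & Meyn (2026) show that the projected Bellman equation can have several solutions in this regime. We know of no earlier determination of the lag that linear $Q$-learning tolerates.

Several tools come from elsewhere. Bounding TD updates by a quadratic form along an arbitrary trajectory goes back to Schapire & Warmuth (1996). Lemma 3 follows the proof of the lossless S-procedure (Megretski & Treil, 1993). Evenly spaced configurations are known to minimize convex repulsive energies (Hubbard, 1978; Hajek, 1985), and their density locks onto rationals (Bak & Bruinsma, 1982). Lemma 6 is an instance of this principle. Our contribution is the reduction of $Q$-learning to that problem. The reduction first produces two coupled sign sequences with competing interactions, and Lemma 7 eliminates one of them.

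## 5. Proofs of the Main Results

### 5.1. Proof of Theorem 1

We start with a strict form of (2) and two properties of the behavior policy.

**Lemma 1.** *If $h<h_*$, there are $\lambda,\varsigma>0$, depending only on $\gamma$ and $h$, such that every pattern satisfies*
$$
\langle u(q+\lambda\sigma)\rangle\le\lambda/h-\varsigma(1+\langle q^2\rangle).
$$

**Lemma 2.** *Let $\epsilon\le1/2$.*

*(i) If $a\sim\mu_{w'}(\cdot|s)$ and $Q=x(s,a)^\top w$, then*
$$
\max_bx(s,b)^\top w-\mathbb E[Q]\le\sqrt{2\epsilon\,\mathbb E[Q^2]}+\frac{\ln|\mathcal A|}{\kappa_{w'}}+2\|w-w'\| .
$$
*(ii) There are $n_0$ and $c_0>0$, independent of $\kappa_0$ and $t_0$, such that $\mathbb E[(x_j^\top w_t)^2|\mathcal F_t]\ge c_0\|w_t\|^2$ for all $j\ge t+n_0$.*

The proofs are in Appendix A. Define
$$
e_t\doteq w_t-\bar w_t,\qquad L_t\doteq\tfrac12\|w_t\|^2+\tfrac\lambda2\|e_t\|^2 ,
$$
and note that $e_{t+1}=e_t+\alpha_t(\delta_tx_t-e_t/h)$. We study a block of $n$ steps starting at time $t$. Sums run over $t\le j<t+n$. The constants $c,C>0$ do not depend on $n,\kappa_0,t_0,t$, while $C_n$ may depend on $n$.

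**Freezing the weights.** Write $e=e_t$ and
$$
Q_j\doteq x_j^\top w_t,\qquad V_j\doteq\max_ax(S_j,a)^\top\bar w_t,\qquad Y_j\doteq Q_j+\lambda x_j^\top e .
$$
Within the block, both weight vectors move by at most $C_n\alpha_t\sqrt{1+L_t}$, and the learning rate changes by at most $C_n\alpha_t^2$. Hence
$$
L_{t+n}-L_t\le\alpha_t\sum_j\Big[(R_{j+1}+\gamma V_{j+1}-Q_j)Y_j-\frac\lambda h\|e\|^2\Big]+C_n\alpha_t^2(1+L_t).\tag{3}
$$

**Extracting a pattern.** Let $g_j\doteq\max(V_j-Q_j-\|e\|,0)$. For $e\ne0$, put
$$
q_j=\frac{Q_j}{\|e\|},\qquad\sigma_j=\frac{x_j^\top e}{\|e\|},\qquad\eta_j=\frac{V_j-g_j-Q_j}{\|e\|}.
$$
Since $V_j\ge Q_j-x_j^\top e$, we have $-\sigma_j\le\eta_j\le1$. Repeating the block periodically therefore gives a pattern, and this changes only the last TD error. By Lemma 1,
$$
\sum_j\Big[\big(\gamma(V_{j+1}-g_{j+1})-Q_j\big)Y_j-\frac\lambda h\|e\|^2\Big]\le-\varsigma\sum_j(Q_j^2+\|e\|^2)+CL_t .\tag{4}
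$$
This holds for every sequence of states and actions. By continuity in $\bar w_t$, it also holds for $e=0$.

**The remaining terms.** We have $0\le g_j\le\max_ax(S_j,a)^\top w_t-Q_j$, and $Y_j$ is $\mathcal F_{j+1}$-measurable. Conditioning on $\mathcal F_{j+1}$ and using Lemma 2(i) gives
$$
\mathbb E[\gamma g_{j+1}Y_j|\mathcal F_t]\le\sqrt{2\epsilon}\,\mathbb E\big[Q_{j+1}^2+Q_j^2+\lambda^2\|e\|^2\,\big|\,\mathcal F_t\big]+\Big(\frac C{\kappa_0}+C_n\alpha_t\Big)(1+L_t).
$$
Choose $\bar\epsilon\le1/2$ with $\sqrt{2\bar\epsilon}(2+\lambda^2)\le\varsigma/4$. The rewards satisfy
$$
R_{j+1}Y_j\le\tfrac\varsigma4(Q_j^2+\|e\|^2)+C .
$$
Combining these bounds with (3), (4) and Lemma 2(ii), we obtain
$$
\mathbb E[L_{t+n}-L_t|\mathcal F_t]\le\alpha_t\Big[-c(n-n_0)L_t+CL_t+Cn+\Big(\frac{Cn}{\kappa_0}+C_n\alpha_t\Big)(1+L_t)\Big].
$$
Take $n$ large, and then $\kappa_0$ and $t_0$ large. The right side is then at most $n\alpha_t(-c'L_t+C')$ for some $c',C'>0$.

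Since $n\alpha_t\ge\tau_{t+n}-\tau_t$, iteration gives $\mathbb E[L_t]\le e^{-c'\tau_t}L_0+C'/c'$ at multiples of $n$. Within a block, $1+L_j\le2(1+L_t)$ for large $t_0$. This completes the proof. ∎

### 5.2. Proof of Theorem 2

Theorem 3(1), whose proof does not use this section, gives $h_*<1/\gamma$. So the next lemma applies with $h_1=\min(h,1/\gamma)$.

**Lemma 3.** *If $h_1>h_*$, some pattern has $\langle uq\rangle>0$ and $\langle u\sigma\rangle>1/h_1$.*

The proof is in Appendix B. Fix such a pattern, with period $n$, and let $h'\doteq1/\langle u\sigma\rangle<\min(h,1/\gamma)$.

We construct an MDP that diverges at lag $h'$ and whose features have norm at most $1+O(\omega)$, where $\omega>0$ is arbitrarily small. This suffices. Multiplying its features by $\sqrt{h'/h}$ puts them in the unit ball. With zero rewards, (1) for the scaled features and lag $h$ coincides with (1) for the original features and lag $h'$, with $\alpha$ replaced by $\alpha h'/h$ and $\kappa_0$ by $\kappa_0\sqrt{h'/h}$.

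**The MDP.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\iota\doteq\omega^3$, $N\doteq\lceil16\pi/\iota\rceil$ and $K\doteq Nn$.

A state is a pair $(\phi,y)$, where $\phi$ is an $N$-th root of unity and $y\in\mathbb Z/n\mathbb Z$. An action consists of an $N$-th root of unity $\xi$ and a label, *lead* or *decoy*. The next state is $(\xi,y+1)$ with probability $1-\iota/K$, and $(\xi,y)$ otherwise. The features are
$$
\begin{aligned}
x\big((\phi,y),(\xi,\text{lead})\big)&=\phi\,(\omega q_y+\iota+\mathrm i\sigma_y)+\iota\xi,\\
x\big((\phi,y),(\xi,\text{decoy})\big)&=\phi\,(\omega q_y-\mathrm i\eta_y)+\iota\xi .
\end{aligned}
$$
They span $\mathbb R^2$, and the uniform policy induces an irreducible and aperiodic chain.

**Remark 1.** The term $\iota\xi$ makes a greedy agent align $\phi$ with $w_t$. The pattern then rotates $w_t$, and the rotation keeps $\bar w_t$ behind it. The online network prefers the lead action, while the lagging target network can prefer the decoy.

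**The dynamics.** Define $l_t\doteq\ln(|w_t|/|w_0|)$, and define $z_t\in\mathbb C$ by $\bar w_t=w_t(1-\mathrm i\omega z_t)$. Thus $l_0=z_0=0$. For real $s$, let
$$
u_y(s)\doteq\gamma\big(q_{y+1}+\max(-\sigma_{y+1}s,\ \eta_{y+1}s)\big)-q_y,
$$
and let $F(s)\doteq\langle u(s)\sigma\rangle$ and $G(s)\doteq\langle u(s)q\rangle$. Since $\eta\ge-\sigma$, we have $u(1)=u$. Hence $F(1)=1/h'$ and $G(1)>0$. Also $F$ is $\gamma$-Lipschitz and $G$ is Lipschitz. Below, the constants in $O(\cdot)$ depend only on $\gamma$ and the pattern.

**Lemma 4.** *For each small $\omega$ there are $\bar\epsilon,\bar\kappa>0$ such that the following holds for $\epsilon\le\bar\epsilon$, $\kappa_0\ge\bar\kappa$ and large $t_0$. Suppose that $|w_t|\ge1/2$ and $|z_t-1|\le2$, and let $a=\tau_{t+K}-\tau_t$. Then $z_{t+K}-z_t$ and $l_{t+K}-l_t$ are $O(a/\omega)$, and*
$$
\begin{aligned}
\mathbb E[z_{t+K}-z_t|\mathcal F_t]&=a\big(F(\operatorname{Re}z_t)-z_t/h'+O(\omega)\big),\\
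\mathbb E[l_{t+K}-l_t|\mathcal F_t]&=a\omega^2\big(G(\operatorname{Re}z_t)+O(\omega)\big).
\end{aligned}
$$

The proof is in Appendix B. Observe the process at multiples of $K$, and stop it when the hypothesis of Lemma 4 first fails.

The martingale parts of the stopped $z$ and $l$ have total variance $O(K\omega^{-2}\sum_t\alpha_t^2)$, which tends to zero as $t_0\to\infty$. By Doob's inequality, with probability tending to one, both stay below $\omega^3$ in modulus forever. We work on this event.

Let $c\doteq1/h'-\gamma>0$. For $a\le h'$, the map $z\mapsto z+a(F(\operatorname{Re}z)-z/h')$ fixes $1$ and is $(1-ca)$-Lipschitz. After subtracting its martingale part, $z_t$ follows this map with an error of $O(\omega a)$ per block. Up to and including the stopping time, we therefore have
$$
|z_t-1|\le e^{-c\tau_t}+O(\omega).
$$
Inserting this in the second estimate of Lemma 4 and summing gives
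$$
l_t\ge\omega^2\big(G(1)-O(\omega)\big)\tau_t-O(\omega^2).
$$
For small $\omega$, these two bounds show that the process never stops. The change of $l_t$ within a block vanishes as $t_0\to\infty$. Hence $|w_t|\ge\frac12|w_0|\exp(\frac12\omega^2G(1)\tau_t)$ for all $t$, which completes the proof. ∎

### 5.3. Proof of Theorem 3

Throughout, we write $\lambda=\gamma\theta/k$. We first eliminate $q$ from (2).

**Lemma 5.** *The supremum defining $\Phi$ may be restricted to patterns with $\sigma_j,\eta_j\in\{\pm1\}$. For any periodic sign sequences $\sigma,\eta$, let $\zeta_j\doteq\eta_{j+1}$ and*
$$
X_j\doteq\sum_{p\ge1}\rho^p(\zeta_{j-p}+\theta\sigma_{j-p}),\qquad J\doteq\big\langle\theta\zeta\sigma+(\zeta-\theta\sigma)X\big\rangle .
$$
*Then*
$$
\max_q\langle u(q+\lambda\sigma)\rangle=\frac{\gamma^2}{4k}\Big[1+\theta^2\Big(\frac2k-1\Big)+2J\Big].
$$

Let $\Phi_1\le\Phi$ be the supremum in (2) over patterns with $\eta\equiv1$.

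**Lemma 6.** *We have*
$$
4\Phi_1(\lambda)=\frac{\gamma^2}{1-\gamma}+\max_{\beta\in[0,1]}\big[2\gamma\lambda(1-2\beta)+\lambda^2c_\gamma(\beta)\big].
$$
*The function $c_\gamma$ is strictly concave and has a corner at every rational in $(0,1)$. It satisfies $1-\gamma\le c_\gamma\le c_\gamma(1/2)=1+\gamma$.*

In particular, $\Psi_\gamma$ is strictly concave, so $\beta_*$ is well defined. Let $\theta_*\doteq\sqrt{(1+\gamma)/c_\gamma(\beta_*)}$.

**Lemma 7.** *If $\gamma\ge0.9$ and $1\le\theta\le6/5$, then $\Phi(\lambda)=\Phi_1(\lambda)$.*

**Lemma 8.** *The function $\beta_*$ is locally Lipschitz on $(0,1)$, is less than $1/2$, and tends to $1/2$ as $\gamma\to1$. If $\gamma\ge0.9$, then $1\le\theta_*\le6/5$.*

The proofs of these four lemmas are in Appendix C.

**Statement (1).** We have $2u_jq_j=\gamma^2(q_{j+1}+\eta_{j+1})^2-q_j^2-u_j^2$. Hence
$$
2\langle u(q+\lambda\sigma)\rangle=\langle\gamma^2(q+\eta)^2-q^2\rangle+\langle2\lambda u\sigma-u^2\rangle\le\frac{\gamma^2}{k^2}+\lambda^2 .
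$$
Taking $\lambda=\gamma/k$ gives $h_*\ge k/\gamma$.

For the upper bounds, consider the patterns $\sigma=\eta\equiv1$ and $\sigma_j=-\eta_j=(-1)^j$. With $q$ the best multiple of $\sigma$, their values are $(\gamma+\lambda(1\mp\gamma))^2/(4(1\mp\gamma))$. Averaging the two gives
$$
4\Phi(\lambda)\ge\gamma^2/k^2+2\gamma\lambda+\lambda^2\ge2\gamma\lambda(1+1/k),
$$
so $h_*\le2k/(\gamma(1+k))$. Moreover, Lemma 6 and the AM–GM inequality give
$$
\Phi(\lambda)/\lambda\ge\tfrac\gamma2\Psi_\gamma(\beta)\qquad\text{for all }\lambda,\beta.\tag{5}
$$
Taking $\beta=1/2$ gives $h_*\le2k/(\gamma(1+\gamma))$.

**Statement (2).** Here $\rho\le1/3$. Take $\theta=1$, so that $|X_j|\le2\rho/(1-\rho)\le1$. The $j$-th term of $J$ equals $1$ if $\zeta_j=\sigma_j$, and is at most $-1+2|X_j|\le1$ otherwise. Lemma 5 then gives $\Phi(\lambda)/\lambda\le\gamma(1+k)/(2k)$ at $\lambda=\gamma/k$. This matches the upper bound on $h_*$ in statement (1).

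**Statement (3).** Let $\lambda_*\doteq\gamma\theta_*/k=\gamma/\sqrt{(1-\gamma)c_\gamma(\beta_*)}$. For $\lambda=\lambda_*$, the bracket in Lemma 6 is concave in $\beta$. Its one-sided derivatives at $\beta_*$ are $2\gamma\lambda_*$ times those of $\Psi_\gamma$, so it is maximized at $\beta_*$. By Lemmas 7 and 8,
$$
\Phi(\lambda_*)/\lambda_*=\Phi_1(\lambda_*)/\lambda_*=\tfrac\gamma2\Psi_\gamma(\beta_*).
$$
Together with (5), this completes the proof. ∎

### 5.4. Proof of Theorem 4

The derivatives $\partial^\pm\Psi_\gamma(\beta)$ have the same signs as
$$
H^\pm(\gamma,\beta)\doteq\partial^\pm c_\gamma(\beta)-4\sqrt{(1-\gamma)c_\gamma(\beta)} .\tag{6}
$$
The series in $c_\gamma$ and $\partial^\pm c_\gamma$ are power series in $\rho$ whose $N$-th coefficients are $O(N)$, uniformly in $\beta$. So $\Psi$ and $H^\pm$ are real analytic in $\gamma\in(0,1)$. They are also locally Lipschitz in $\gamma$, uniformly in $\beta$. Call an open interval on which $\beta_*$ is constant a *plateau*.

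**Every open interval contains a plateau.** This is clear if $\beta_*$ is constant on the interval. Otherwise, choose $\gamma_1,\gamma_2$ in it and a rational $\beta$ with $\beta_*(\gamma_1)<\beta<\beta_*(\gamma_2)$. By strict concavity, both $H^\pm(\cdot,\beta)$ are negative at $\gamma_1$ and positive at $\gamma_2$. Their sum therefore vanishes somewhere in between. The corner at $\beta$ gives $H^->0>H^+$ at that point. These inequalities persist nearby, and there $\beta_*=\beta$.

**Plateau values are rational.** At an irrational $\beta$ we have $H^+=H^-$. If $\beta$ were a plateau value, this analytic function of $\gamma$ would vanish on an interval, and hence on $(0,1)$. Then $\beta_*\equiv\beta$, contradicting Lemma 8. For rational $\beta$, the series in $c_\gamma$ has periodic coefficients and is a rational function of $\rho$. With Theorem 3(3), this proves statement (2).

**The set $\mathcal C$.** It is closed by definition and nowhere dense by the first step. Since $\beta_*$ is continuous, $\mathcal C$ has no isolated points. By Lemma 8, $\beta_*$ maps $(\gamma_0,1)$ onto a nondegenerate interval for every $\gamma_0\ge0.9$. The irrational points of that interval come from $\mathcal C$. Locally Lipschitz maps preserve null sets, so $\mathcal C\cap(\gamma_0,1)$ has positive measure. This proves statement (1).

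**Regularity.** The maximizer is unique and continuous, and $\Psi$ and $\partial_\gamma\Psi$ are jointly continuous. So $\max_\beta\Psi_\gamma(\beta)$ has the continuous derivative $(\partial_\gamma\Psi_\gamma)(\beta_*(\gamma))$. It is analytic on every plateau.

Conversely, suppose that it is analytic on an open interval. That interval contains a plateau, with value $\beta$, say. By the identity theorem, the maximum equals $\Psi_\gamma(\beta)$ on the whole interval. Uniqueness gives $\beta_*\equiv\beta$ there, so the interval misses $\mathcal C$. This proves statement (3). ∎

## 6. Conclusion

The $L^2$ guarantee for linear $Q$-learning survives a Polyak-averaged target network when the lag is below $h_*(\gamma)$, and it fails above. For $\gamma\ge0.9$, the worst case is governed by a devil's staircase. This is a worst-case statement, and the divergent MDPs are large and specially built.

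We do not settle the boundary case $h=h_*$. For $3/5<\gamma<0.9$, the threshold is given exactly by (2), but we have only bounds on its value. The exact thresholds for a fixed exploration rate and for periodically copied targets are natural next questions.

## A. Proofs in Section 5.1

### A.1. Proof of Lemma 1

Choose $\lambda$ with $\Phi(\lambda)<\lambda/h$. The quantity $\langle u(q+\lambda\sigma)\rangle$ is at most $\Phi(\lambda)$. Its part that is quadratic in $q$ is at most $-(1-\gamma)\langle q^2\rangle$, and its other coefficients are bounded. So it is also at most $C-\frac{1-\gamma}2\langle q^2\rangle$, where $C$ depends only on $\gamma$ and $\lambda$. Take a convex combination of the two bounds with a small weight on the second. ∎

### A.2. Proof of Lemma 2

(i) Let $Q^{\rm s}$ and $Q^{\rm u}$ be the means of $Q$ under the softmax and uniform components of $\mu_{w'}$. The softmax distribution maximizes entropy plus $\kappa_{w'}$ times the mean value under $w'$. Hence
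$$
\max_bx(s,b)^\top w-Q^{\rm s}\le\frac{\ln|\mathcal A|}{\kappa_{w'}}+2\|w-w'\|.
$$
Next, $Q^{\rm s}-\mathbb E[Q]=\epsilon(Q^{\rm s}-Q^{\rm u})$. The law of total variance gives $\mathbb E[Q^2]\ge\epsilon(1-\epsilon)(Q^{\rm s}-Q^{\rm u})^2$. So $|Q^{\rm s}-\mathbb E[Q]|\le\sqrt{2\epsilon\,\mathbb E[Q^2]}$.

(ii) Given any history, each action has probability at least $\epsilon/|\mathcal A|$. Some power $n_0$ of the transition matrix of the uniform policy is positive. For $j\ge t+n_0$, every pair $(s,a)$ therefore has conditional probability at least some fixed $p_0>0$ at time $j$. The claim follows because the features span $\mathbb R^d$. ∎

## B. Proofs in Section 5.2

### B.1. Proof of Lemma 3

Consider the set of pairs $(\langle uq\rangle,\langle u\sigma\rangle)$ over all patterns. Concatenating many periods of two patterns changes only the two TD errors at the junctions. Hence the closure of this set is convex.

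Suppose that the set misses the open quadrant $(0,\infty)\times(1/h_1,\infty)$. Separation gives $\lambda_1,\lambda_2\ge0$, not both zero, such that every pattern satisfies
$$
\lambda_1\langle uq\rangle+\lambda_2\big(\langle u\sigma\rangle-1/h_1\big)\le0 .
$$
Constant patterns with $\sigma=\eta=1$ have $u=\gamma-(1-\gamma)q$. Letting $q\to-\infty$ shows that $\lambda_1>0$. Taking $q>0$ small shows that $\lambda_2>0$. Thus $\lambda=\lambda_2/\lambda_1$ satisfies $\Phi(\lambda)\le\lambda/h_1$. This gives $h_*\ge h_1$, a contradiction. ∎

### B.2. Proof of Lemma 4

Let $\hat w_j=w_j/|w_j|$ and $Z_j=\delta_jx_j/w_j$, so that $w_{j+1}=w_j(1+\alpha_jZ_j)$. As long as $|z_j|\le4$, we have $Z_j=O(1)$, and (1) gives
$$
\begin{aligned}
l_{j+1}-l_j&=\alpha_j\operatorname{Re}Z_j+O(\alpha_j^2),\\
z_{j+1}-z_j&=\alpha_j\Big[(1-\mathrm i\omega z_j)\frac{Z_j}{\mathrm i\omega}-\frac{z_j}{h'}\Big]+O(\alpha_j^2/\omega).
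\end{aligned}\tag{7}
$$
For large $t_0$, it follows that $|w_j|\ge1/4$ throughout the block, and that $\hat w_j$ and $z_j$ vary by at most $\iota/8$ in it. The bound $O(a/\omega)$ on the increments follows as well.

Call the block *good* if the following three conditions hold.

- The position $y$ advances at every step.
- Every chosen root satisfies $|\xi_j-\hat w_j|\le\iota/8$.
- The lead label is chosen at every step after the first.

The action value is the sum of a term depending on $\xi$ and a term depending on the label. The first term is $\iota|w_j|(1-|\xi-\hat w_j|^2/2)$, and some root is within $\iota/16$ of $\hat w_j$. If the previous root met the second condition, then $|\phi_j-\hat w_j|\le\iota/4$. The lead label then beats the decoy by at least $\iota|w_j|/4$.

Since $\kappa_{w_j}|w_j|\ge\kappa_0/4$, the chance that the softmax component causes a first violation tends to zero as $\kappa_0\to\infty$, uniformly in the history. So for small $\epsilon$ and large $\kappa_0$, the block is good with conditional probability at least $1-2\iota$.

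Consider a step of a good block other than the first, at position $y$. The current and next roots are both $\hat w_j+O(\omega^3)$. Therefore
$$
x_j=\hat w_j\big(\omega q_y+\mathrm i\sigma_y+O(\omega^3)\big).
$$
In the next state, the target values of the lead and decoy actions are, respectively,
$$
\omega|w_j|\big(q_{y+1}-\sigma_{y+1}\operatorname{Re}z_t+O(\omega)\big)
\quad\text{and}\quad
\omega|w_j|\big(q_{y+1}+\eta_{y+1}\operatorname{Re}z_t+O(\omega)\big).
$$
Thus $\delta_j=\omega|w_j|(u_y(\operatorname{Re}z_t)+O(\omega))$. Because $\delta_j$ is real, we obtain
$$
\operatorname{Re}Z_j=\omega^2\big(u_y(\operatorname{Re}z_t)q_y+O(\omega)\big),\qquad
\frac{Z_j}{\mathrm i\omega}=u_y(\operatorname{Re}z_t)\sigma_y+O(\omega).
$$
A good block visits each position exactly $N$ times. The first step and the blocks that are not good change the expected block average of $Z_j$ by $O(1/K+\iota)=O(\omega^3)$. For large $t_0$, the variation of $\alpha_j$ within the block and the quadratic terms in (7) fit within the stated errors. Summing (7) completes the proof. ∎

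## C. Proofs in Section 5.3

We use the identities $\gamma\rho=1-k$, $\gamma=\rho(1+k)$ and $k(1+\rho)/(1-\rho)=1+\gamma$.

### C.1. Proof of Lemma 5

On sequences of a given period, let $(Tf)_j=f_{j+1}$, $B=I-\gamma T$ and $D=(B+B^\top)/2$. The matrix $D$ is positive definite. With $y=q+\lambda\sigma$ and $f=\gamma T\eta+\lambda B\sigma$, we have $u=f-By$. Hence
$$
\max_q\langle u(q+\lambda\sigma)\rangle=\max_y\big[\langle fy\rangle-\langle y\,Dy\rangle\big]=\tfrac14\langle f\,D^{-1}f\rangle .\tag{8}
$$
This is convex in $(\sigma,\eta)$. Each pair $(\sigma_j,\eta_j)$ ranges over the triangle with vertices $(1,1)$, $(1,-1)$ and $(-1,1)$, which proves the first claim.

The Poisson kernel and the identity $B^\top B=2D-k^2I$ give
$$
\begin{gathered}
D^{-1}=\frac1k\sum_{p\in\mathbb Z}\rho^{|p|}T^p,\qquad
D^{-1}B=I+\sum_{p\ge1}\rho^p(T^{-p}-T^p),\\
B^\top D^{-1}B=2I-k\sum_{p\in\mathbb Z}\rho^{|p|}T^p .
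\end{gathered}\tag{9}
$$
Substitute (9) into (8), and use $\zeta^2=\sigma^2=1$ and $\lambda=\gamma\theta/k$. The result is
$$
\frac{\gamma^2}{4k}\Big[1+\theta^2\Big(\frac2k-1\Big)+2\theta\langle\zeta\sigma\rangle+2\sum_{p\ge1}\rho^p\big\langle(\zeta+\theta\sigma)\,T^p(\zeta-\theta\sigma)\big\rangle\Big],
$$
which is the stated formula. ∎

### C.2. Proof of Lemma 6

Let $\eta\equiv1$. By convexity of (8), we may take $\sigma_j=\pm1$. Let $\beta$ be the frequency of minus signs. By (9), four times (8) equals
$$
\frac{\gamma^2}{1-\gamma}+2\gamma\lambda(1-2\beta)+\lambda^2\Big(2-k\sum_{p\in\mathbb Z}\rho^{|p|}\langle\sigma\,T^p\sigma\rangle\Big).
$$
Let $\nu_{N,j}$ be the number of minus signs among $\sigma_j,\dots,\sigma_{j+N-1}$. The identity $\rho^{|p|}=(1-\rho)^2\sum_{N\ge1}\rho^{N-1}\max(N-|p|,0)$ gives
$$
\sum_{p\in\mathbb Z}\rho^{|p|}\langle\sigma\,T^p\sigma\rangle=(1-\rho)^2\sum_{N\ge1}\rho^{N-1}\big\langle(N-2\nu_N)^2\big\rangle .
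$$
The sequence $\nu_N$ is integer valued with mean $N\beta$. Therefore
$$
\big\langle(N-2\nu_N)^2\big\rangle\ge N^2(1-2\beta)^2+4\{N\beta\}\big(1-\{N\beta\}\big),\tag{10}
$$
with equality if $\nu_N$ takes at most two adjacent values. For rational $\beta$, equality holds for all $N$ at once for the periodic sequence
$$
\sigma_j=1-2\big(\lfloor(j+1)\beta\rfloor-\lfloor j\beta\rfloor\big).
$$
Since $k(1-\rho)^2\sum_NN^2\rho^{N-1}=1+\gamma$ and $c_\gamma$ is continuous, the formula for $\Phi_1$ follows.

The right side of (10) is the piecewise linear interpolant of $N^2(1-2\beta)^2$ at the multiples of $1/N$. It is convex, with a corner at each such point in $(0,1)$. So $c_\gamma$ is concave with a corner at every rational in $(0,1)$, and hence strictly concave. It is symmetric about $1/2$. Direct evaluation gives $c_\gamma(0)=1-\gamma$ and $c_\gamma(1/2)=1+\gamma$, which yields the bounds. ∎

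### C.3. Proof of Lemma 7

We maximize $J$ over all periodic sign sequences $(\zeta,\sigma)$, dropping the constraint $\eta\ge-\sigma$. By Lemma 5, it suffices to show that sequences with $\zeta\equiv1$ approach the supremum.

This is an average reward control problem with state $X$. Let $\theta_\pm=\theta\pm1$ and $\bar X=\theta_+\rho/(1-\rho)$. The state space is $[-\bar X,\bar X]$, and there are four moves.

| $(\zeta,\sigma)$ | Reward | Next state $X'$ |
|---|---|---|
| $(+,+)$ | $\theta-\theta_-X$ | $\rho(X+\theta_+)$ |
| $(+,-)$ | $-\theta+\theta_+X$ | $\rho(X-\theta_-)$ |
| $(-,+)$ | $-\theta-\theta_+X$ | $\rho(X+\theta_-)$ |
| $(-,-)$ | $\theta+\theta_-X$ | $\rho(X-\theta_+)$ |

Each discounted value function of this problem is even. It is also a supremum of affine functions whose slopes are at most $\theta_+/(1-\rho)$ in modulus. Subtract its value at $0$ and let the discount tend to one. The Arzelà–Ascoli theorem gives a number $\bar J$ and a continuous, even, convex function $W$ such that
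$$
\bar J+W(X)=\max_{\text{moves}}\big[\text{reward}+W(X')\big].\tag{11}
$$
In particular, $W$ is nondecreasing in $|X|$.

Summing (11) over a period shows that $J\le\bar J$ for every periodic sequence. Apply this to $\zeta\equiv1$ with alternating $\sigma$. Since $\gamma\ge0.9$ implies $\rho\ge5/8$, we obtain
$$
\bar J\ge\frac\rho{1-\rho}+\frac{\theta^2\rho}{1+\rho},\qquad\frac\rho{1-\rho}\ge\frac53,\qquad\frac\rho{1+\rho}\ge\frac5{13}.
$$
For $1\le\theta\le6/5$, it follows that
$$
\bar J-\theta-\theta_-\bar X\ge\tfrac53(2-\theta^2)+\tfrac5{13}\theta^2-\theta>0,\tag{12}
$$
$$
\bar J+\theta-\theta_+\theta_--\frac{\theta_+^2}{1+\rho}\ge\tfrac1{13}\Big(\tfrac{80}3-16\theta^2-3\theta\Big)>0 .\tag{13}
$$
Indeed, both lower bounds decrease in $\theta$ and are positive at $6/5$.

Let $\mathcal I=[\theta_+\rho/(1+\rho),\bar X]$. Take $X\in\mathcal I$ and consider a maximizing move in (11).

- It is not $(-,+)$, because $(+,+)$ has a larger reward and a larger $|X'|$.
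- The moves $(-,-)$ and $(+,-)$ have $|X'|\le X$. By (11), either can be maximizing only if its reward is at least $\bar J$. So (12) excludes $(-,-)$.
- If the move is $(+,-)$, then $\theta_+X\ge\bar J+\theta$. By (13), $X-\theta_-\ge\theta_+/(1+\rho)$, so $X'\in\mathcal I$.
- If the move is $(+,+)$, then $X\le X'\le\bar X$, so again $X'\in\mathcal I$.

A maximizing trajectory started in $\mathcal I$ therefore has $\zeta\equiv1$. By (11), its first $n$ rewards sum to $n\bar J+O(1)$. Repeating these $n$ moves periodically changes the $j$-th state by $O(\rho^j)$. The resulting periodic sequence has $\zeta\equiv1$ and $J=\bar J+O(1/n)$. ∎

### C.4. Proof of Lemma 8

At $\beta=1/2$, only the terms with even $N$ contribute to the left derivative of $c_\gamma$. This gives
$$
\partial^-c_\gamma(1/2)=\frac{8k\rho}{(1+\rho)^2}\le2k .
$$
With $H^\pm$ as in (6), we obtain $H^-(\gamma,1/2)\le2k-4k<0$. Hence $\beta_*<1/2$.

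Let $m=1-2\beta_*\in(0,1]$ and $\Lambda=\sqrt{(1+\gamma)/(1-\gamma)}$. Lemma 6 gives $\theta_*\ge1$. The inequalities $\Psi_\gamma(\beta_*)\ge\Psi_\gamma(1/2)$ and $c_\gamma(\beta_*)\le2-(1+\gamma)m^2$ read
$$
\frac1{\theta_*}\ge1-\frac m\Lambda,\qquad m^2\le\frac2{1+\gamma}-\frac1{\theta_*^2}.
$$
As $\gamma\to1$, they give $\theta_*\to1$ and $m\to0$. For $\gamma\ge0.9$ we have $\Lambda>4.35$. The first inequality gives $1/\theta_*>0.77$, and the second then gives $m<0.68$. Using the first again, $1/\theta_*>0.84>5/6$.

Finally, let $\gamma_1,\gamma_2$ lie in a compact subinterval of $(0,1)$, and suppose that $\beta_1=\beta_*(\gamma_1)<\beta_2=\beta_*(\gamma_2)$. Optimality gives $H^+(\gamma_1,\beta_1)\le0\le H^-(\gamma_2,\beta_2)$. By concavity,
$$
\partial^+c_{\gamma_2}(\beta_1)\ge\partial^-c_{\gamma_2}(\beta_2)\ge4\sqrt{(1-\gamma_2)c_{\gamma_2}(\beta_2)}\ge4(1-\gamma_2).
$$
In particular, $c_{\gamma_2}(\beta_2)-c_{\gamma_2}(\beta_1)\ge4(1-\gamma_2)(\beta_2-\beta_1)$. Since $c_\gamma\le2$, we obtain
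$$
\begin{aligned}
H^+(\gamma_2,\beta_1)-H^+(\gamma_1,\beta_1)
&\ge4\sqrt{1-\gamma_2}\Big(\sqrt{c_{\gamma_2}(\beta_2)}-\sqrt{c_{\gamma_2}(\beta_1)}\Big)\\
&\ge(1-\gamma_2)^{3/2}(\beta_2-\beta_1).
\end{aligned}
$$
As noted after (6), the left side is $O(|\gamma_2-\gamma_1|)$, uniformly in $\beta_1$. Hence $\beta_*$ is locally Lipschitz. ∎
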